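# The Cost of a Single Candidate Change Point in Quickest Detection for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study CUSUM procedures that keep one candidate change point, estimate the regression coefficients from the data collected since that point, and start over when the statistic falls to zero. We prove that no estimator that ignores the order of its data makes such a procedure adapt to the size of the change. If the procedure detects one strong change in polylogarithmic time, then its delay for weak $s$-sparse changes with Kullback–Leibler number $I$ is at least $(s/I)^{3/2}$, up to logarithmic factors. Other procedures achieve $s/I$. A recursive procedure with $O(p)$ memory attains the exponent $3/2$. We also show that the implicit-regularization procedure of Xu, Yu and Mei has infinite worst-case delay under the tuning used in their simulations.**

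## I. Introduction

Xu, Yu and Mei [1] monitor a high-dimensional linear regression with a single candidate change point. They fit the coefficients to the data that arrived after it, using gradient descent with implicit regularization, and plug the fit into Page's CUSUM recursion [2]. When the statistic returns to zero, the data are discarded. Their delay bound requires the fit to be clipped between a known floor and ceiling, and the window to be capped. Their simulations drop these devices. Can a good enough estimator make the procedure adapt to the size of the change?

We show that it cannot, and we determine the loss. A window holding $n$ pre-change observations hides a strong change for about $\sqrt n$ steps. A procedure that reacts quickly to strong changes can therefore spend only a fraction $n^{-1/2}$ of its time in windows of length $n$. A weak change that needs such a window must wait about $n^{3/2}$ steps for one. The difficulty is to prove the first assertion for every estimator, since the estimator may be discontinuous and the CUSUM statistic does depend on the order of the data.

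Plug-in likelihood ratios go back to Robbins and Siegmund [3]. The restart scheme is due to Lorden and Pollak [4], who proved second-order optimality for a fixed parameter in a one-parameter exponential family. Recent alternatives use one sliding window [5], [6] or several [7], and [7] points out that stale data obstruct a worst-case analysis of the restart scheme. The harm done by stale data has been studied for particular control charts [8] and in online tracking [9]. We know of no earlier lower bound that separates the restart scheme, with an arbitrary order-invariant estimator, from unrestricted procedures.

Section II defines the class of procedures, and Section III constructs a member that attains our bounds. Section IV states the results, Section V compares the rates, and Section VI contains the proofs.

## II. Problem Formulation and Background

### A. Mathematical Formulation

We observe independent batches $Z_t=(y_t,X_t)\in\mathbb R^m\times\mathbb R^{m\times p}$ with
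$$y_t=X_t\beta\,\mathbf 1\{t>\nu\}+\epsilon_t .$$
All entries of $X_t$ and $\epsilon_t$ are independent $N(0,1)$. Write $\mathsf P_\nu^\beta$ for this law and $\mathsf P_\infty$ for the law without a change. The log-likelihood ratio of a vector $b$ and the Kullback–Leibler number of $\beta$ are
$$\ell(b,Z)=y^\top Xb-\tfrac12\|Xb\|_2^2,\qquad I(\beta)=\tfrac m2\|\beta\|_2^2 .$$
A stopping time $T$ must satisfy $\mathsf E_\infty T\ge\gamma$, where $\gamma\ge3$. It is judged by Pollak's delay [10],
$$D_\beta(T)=\sup_{\nu\ge0}\mathsf E^\beta_\nu[T-\nu\mid T>\nu].$$
Let $\mathcal B(s,I)=\{\beta:\|\beta\|_0\le s,\ I(\beta)=I\}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

### B. Review of Restart CUSUM Procedures

A *restart CUSUM* is specified by a threshold $A>0$, a random seed $\omega$, estimators $b_n(Z_1,\dots,Z_n;\omega)\in\mathbb R^p$ for $n\ge0$, and flags $r_n(Z_1,\dots,Z_n;\omega)\in\{0,1\}$ for $n\ge1$. We require only that $b_n$ and $r_n$ be measurable and **symmetric in $Z_1,\dots,Z_n$**. One *cycle* computes
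$$S_0=0,\qquad S_n=S_{n-1}+\ell(b_{n-1},Z_n), \tag{1}$$
and ends at
$$\mathcal T=\inf\{n\ge1:S_n\notin[0,A)\ \text{or}\ r_n=1\}.$$
If $S_{\mathcal T}\ge A$, the alarm $T$ is raised. Otherwise a new cycle starts, with new data and an independent seed. The starting time of the current cycle is the candidate change point.

The class includes Page's CUSUM and the plug-in procedures based on least squares, the Lasso, posterior means, or full-batch gradient descent from a data-independent initialization. Any clipping and any window cap are allowed.

In the procedure $T_{\rm IR}$ of [1], $b_0=0$. For $n\ge1$, stack the window as $(y,X)$, draw the entries of $\mathbf u,\mathbf v$ uniformly from $[-\alpha_0/\sqrt n,\alpha_0/\sqrt n]$ with $0<\alpha_0<1$, and repeat
$$\mathbf g=\frac{X^\top\{X(\mathbf u\circ\mathbf u-\mathbf v\circ\mathbf v)-y\}}{mn},\quad \mathbf u\leftarrow\mathbf u-4\eta\,\mathbf u\circ\mathbf g,\quad \mathbf v\leftarrow\mathbf v+4\eta\,\mathbf v\circ\mathbf g$$
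for $K_n=O(n^{1/4}\log n)$ iterations. The simulations of [1] use $b_n=\mathbf u\circ\mathbf u-\mathbf v\circ\mathbf v$ with no clipping and no cap. We call this the *untruncated* version. Read literally, [1] also restarts when $S_n=0$, which would end every cycle at its first step. We let the first batch serve as training data instead.

## III. Quickest Detection with Random Deadlines

Our procedure $T_\tau$ has a scale $\tau\ge1$, an integer cap $q\ge3$, and a threshold $A\ge\log(8q)$. Put $L=\log(pq)$.

### A. Estimators $b_n$

Let $Y_n=\sum_{t\le n}X_t^\top y_t$ and $\lambda_n=C_0(\sqrt{mnL}+L)$. When $\|\beta\|_2\le1/2$, each coordinate of $Y_n$ is a sum of $mn$ independent, uniformly sub-exponential terms. By Bernstein's inequality, a deviation larger than $x$ from its mean has probability at most $2\exp(-c\min\{x^2/(mn),x\})$. We can therefore fix a universal $C_0\ge1$ such that, for $0\le a\le\infty$, the event
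$$\|Y_n-m(n-a)^+\beta\|_\infty\le\lambda_n\quad\text{for all }n\le q \tag{2}$$
has $\mathsf P_a^\beta$-probability at least $1-q^{-6}$. For $n\ge1$ we use soft thresholding, in the spirit of [11]:
$$(b_n)_i=\operatorname{sign}(Y_{n,i})\,\frac{(|Y_{n,i}|-2\lambda_n)^+}{mn}.$$

### B. Monitoring Statistics $S_n$

We use (1) with $b_0=e_1/\sqrt m$, where $e_1$ is the first coordinate vector. With probability bounded below, this first step lifts the statistic clear of zero.

### C. Candidate Change Point

Each cycle draws a deadline $Q$ with
$$\mathsf P(Q>x)=F(x):=\min\{1,(\tau/x)^{3/2}\}.$$
We set $r_n=1$ if $n\ge q$, or if $n\ge Q$ and $b_n=0$.

**Algorithm 1** Restart CUSUM with random deadlines.

```
repeat
    Set n = 0, S = 0, Y = 0, b = e_1/√m, and draw Q.
    repeat
        Observe Z = (y, X).
        Set S = S + ℓ(b, Z), Y = Y + Xᵀy, n = n + 1.
        if S ≥ A then raise the alarm and stop.
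        Set b = soft-threshold(Y, 2λ_n)/(mn).
    until S < 0, or n = q, or (n ≥ Q and b = 0)
```

## IV. Theoretical Properties

The false alarm guarantee is the standard one [1], [4].

**Lemma 4.1:** Under $\mathsf P_\infty$, a cycle of any restart CUSUM ends in an alarm with probability at most $e^{-A}$. Hence $\mathsf E_\infty T\ge e^A$.

For any restart CUSUM define
$$G(n)=\mathsf P_\infty(\mathcal T>n),\qquad \mu(n)=\mathsf E_\infty[\mathcal T\wedge n],\qquad w(n)=\frac{nG(n)}{\mu(n)}\le1 .$$
The number $w(n)$ measures how much time is spent in windows of length about $n$. Our key lemma says that such a window is slow both to raise an alarm and to restart.

**Lemma 4.2:** Let $0<I(\beta)\le1/8$ and $h=\lfloor1/(8I(\beta))\rfloor$. Suppose $n\ge2$, $n\ge Ch\log n$, $G(n)\ge n^{-2}$ and $G(2n)\ge G(n)/4$. Then
$$\sum_{a=n}^{2n}\mathsf E_a^\beta(\mathcal T-a)^+\ge c\,nG(n)\sqrt{\frac{nh}{\log n}} .$$

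It follows that every restart CUSUM is tuned to one time scale, whether or not its designer chose one.

**Theorem 4.3:** Let $T$ be a restart CUSUM with $\mathsf E_\infty T\ge\gamma$, and define its scale by
$$\tau=\max\Big\{1,\ \sup_{n=2,4,8,\dots}\frac{n\,w(n)^2}{\log n}\Big\}\in[1,\infty].$$
Let $0<I\le1/8$. For every $\beta$ with $I(\beta)=I$,
$$D_\beta(T)\ge c\sqrt{\tau/I}-1/I. \tag{3}$$
For every integer $1\le s\le\min\{\sqrt p,1/I\}$,
$$\sup_{\beta\in\mathcal B(s,I)}D_\beta(T)\ge c\min\Big\{\gamma,\ \frac{(s/I)^{3/2}}{\sqrt\tau\,\log^5(s/I)}\Big\}-\frac sI. \tag{4}$$
The right side of (4) with $s=1$ also bounds $D_\beta(T)$ from below for each individual $\beta$ with $I(\beta)=I$.

**Theorem 4.4:** Let $\beta\in\mathcal B(s,I)$ with $0<I\le1/8$. Put $N=sL/I$ and $H=N+A/I$. If $q\ge CH$, then
$$D_\beta(T_\tau)\le\frac AI+C\Big(\sqrt{NH}+\frac{N^{3/2}}{\sqrt\tau}+\sqrt{\tau H}\,\log q\Big). \tag{5}$$

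**Corollary 4.5:** Fix $\beta^\circ\in\mathcal B(1,1/8)$, and let $s,I$ be as in (4). For $T_\tau$ take $q=\lceil\gamma\rceil$ and $A=\log(8q)$, and suppose $\gamma\ge C(sL/I)^{3/2}$. Every restart CUSUM with $\mathsf E_\infty T\ge\gamma$, whatever its threshold, satisfies
$$D_{\beta^\circ}(T)\Big(\sup_{\mathcal B(s,I)}D_\beta(T)+\frac sI\Big)\ge\frac{c\,(s/I)^{3/2}}{\log^5(s/I)} .$$
Conversely, for $1\le\tau\le s/I$,
$$D_{\beta^\circ}(T_\tau)\le CL^{3/2}\sqrt\tau,\qquad \sup_{\mathcal B(s,I)}D_\beta(T_\tau)\le CL^{5/2}\,\frac{(s/I)^{3/2}}{\sqrt\tau}.$$

The last result holds for changes of any size.

**Theorem 4.6:** For the untruncated $T_{\rm IR}$, every $A>0$ and every $\beta\neq0$,
$$\liminf_{\nu\to\infty}\nu^{-3/4}\,\mathsf E^\beta_\nu[T_{\rm IR}-\nu\mid T_{\rm IR}>\nu]>0 .$$
In particular, $D_\beta(T_{\rm IR})=\infty$.

Four remarks put these results in context.

1) For one-sparse changes with $1/I$ far from $\tau$ and delay below $\gamma$, the bounds agree up to logarithmic factors. They give the delay profile
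$$\frac1I\Big(\sqrt{\tau I}+\frac1{\sqrt{\tau I}}\Big).$$
Thus the delay is of order $\|\beta\|_2^{-1}$ for strong changes and $\|\beta\|_2^{-3}$ for weak ones. The usual order $\|\beta\|_2^{-2}$ is available only near one magnitude.

2) Asymptotics with $\beta$ fixed do not reveal this loss. With $A=\log\gamma$ and $q=\lceil A^2\rceil$, (5) becomes $\log\gamma/I+O(\sqrt{\log\gamma}\,\log\log\gamma)$. So $T_\tau$ is first-order optimal for every fixed $\tau$ and $I\le1/8$. It uses no floor or sparsity bound, allows $m=1$, and stores $O(p)$ numbers.

3) Theorem 4.6 does not conflict with the delay theorem of [1], which assumes clipping and a cap. The simulations there place the change at $\nu=0$, where the window contains no stale data.

4) We have not optimized the logarithmic factors. When $s/I\ll\tau$, a factor $\sqrt s$ also separates (3) from (5). Estimators that use the order of the data, such as sliding windows or one-pass stochastic gradient descent, are outside the lower bound.

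## V. Comparison of Rates

As a benchmark, consider the scan that stops once the last $n$ batches satisfy $\|\sum X_t^\top y_t\|_\infty>\lambda_n$ for some $n\le q$. By (2), its false alarm probability is at most $q^{-6}$ per step, so its average run length is at least $q$. Also $m\|\beta\|_\infty^2\ge2I/s$ on $\mathcal B(s,I)$. Hence, when $q\ge\lceil CN\rceil$, each block of $\lceil CN\rceil$ post-change batches triggers the scan with probability at least $1/2$. Its delay is therefore $O(sL/I)$, for all such $s$ and $I\le 1/8$ at once.

| Procedure | $s=1$, $1/I\ll\tau$ | $s/I\gg\tau$ |
|---|---|---|
| Scan over all windows (upper bound) | $1/I$ | $s/I$ |
| Any restart CUSUM of scale $\tau$ (lower bound) | $\sqrt{\tau/I}$ | $(s/I)^{3/2}/\sqrt\tau$ |
| $T_\tau$ (upper bound) | $\sqrt{\tau/I}$ | $(s/I)^{3/2}/\sqrt\tau$ |
| Untruncated $T_{\rm IR}$ | $\infty$ | $\infty$ |

TABLE I. Proved worst-case delays, up to logarithmic factors, for $s,I,\gamma$ as in Corollary 4.5.

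## VI. Technical Details

Within a cycle, $\mathscr F_n$ is generated by the seed and $Z_1,\dots,Z_n$, and we continue (1) beyond $\mathcal T$. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

Let $u(t)$ be the $\mathsf P_\infty$-probability that a cycle starts at time $t$, meaning that its first batch is $Z_{t+1}$. Then
$$u(t)\le\mathsf P_\infty(T>t),\qquad \mathsf P_\infty(T>\nu)=\sum_{a=0}^\nu u(\nu-a)G(a). \tag{6}$$
The truncated lengths $\mathcal T\wedge n$ of the cycles that start before time $n$ sum to at most $2n$. Wald's identity gives
$$\sum_{t<n}u(t)\le2n/\mu(n). \tag{7}$$

**Proof of Lemma 4.1:** Apply Ville's inequality to the $\mathsf P_\infty$-martingale $e^{S_n}$. Cycles are independent and last at least one step. □

### A. A Lemma on Additive Registers

The statistic (1) can be run backwards: its final value, the unordered sample and the latest observations determine its earlier values. The next lemma exploits this. Its hybrid argument is modeled on those for regular branching programs [12], and its information accounting on streaming lower bounds for the coin problem [13].

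Under $\mathsf P$, let $\xi_1,\dots,\xi_k$ be i.i.d. with law $P$. Let $\mathcal M_j$ be the unordered sample $\{\xi_1,\dots,\xi_j\}$. A *register* consists of sums and checks
$$R_j=\sum_{l\le j}f_l(\mathcal M_{l-1},\xi_l),\qquad \chi_j=\chi_j(\mathcal M_{j-1},R_{j-1},\xi_j)\in\{0,1\}.$$
Let $P'$ have density $\Lambda$ with respect to $P$, where $\int\Lambda^2dP\le2$. Under $\mathsf P_a$, the inputs with $j>a$ have law $P'$ instead.

**Lemma 6.1:** Let $O_j$ be an event determined by $\xi_1,\dots,\xi_j$. Let $\mathcal E_1,\dots,\mathcal E_K$ be disjoint events, each with its own register, such that:

- on $\mathcal E_i$, all checks equal $1$ and $R_k$ is constant;
- for every input sequence and every $j$, $\chi_1=\dots=\chi_j=1$ implies $O_j$.

Then, with $B=\log(eK)$ and $1\le d\le k$,
$$\sum_{a=0}^{k-d}\mathsf P_a(O_{a+d})\ge(k-d+1)\,\mathsf P\Big(\bigcup_i\mathcal E_i\Big)-12d\sqrt{kB}.$$

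**Proof:** For probability measures $\pi,\pi'$ and a function $0\le f\le M$,
$$|\pi'f-\pi f|\le2\sqrt{\pi f^2\cdot \mathrm{KL}(\pi'\|\pi)}+M\,\mathrm{KL}(\pi'\|\pi). \tag{8}$$
To see this, write the difference of the densities as $(\sqrt{\pi'}-\sqrt\pi)^2+2\sqrt\pi(\sqrt{\pi'}-\sqrt\pi)$. Then use Cauchy–Schwarz and $\int(\sqrt{\pi'}-\sqrt\pi)^2\le\mathrm{KL}(\pi'\|\pi)$.

Set $M=\sqrt{k/B}$ and $\Lambda_M=\Lambda\wedge M$. Fix $i$ with $\mathsf P(\mathcal E_i)>0$, and let $\tilde{\mathsf P}=\mathsf P(\cdot\mid\mathcal E_i)$, $U_j=(\mathcal M_j,R_j)$ and $\mathscr G_j=\sigma(\mathcal M_j,\xi_{j+1},\dots,\xi_k)$.

Let $\kappa_j$ be the $\tilde{\mathsf P}$-mean of the KL divergence between the conditional laws of $\xi_j$ under $\tilde{\mathsf P}$ and $\mathsf P$, given $\xi_1,\dots,\xi_{j-1}$. Define $\kappa_j'$ in the same way, given $\mathscr G_j$. The chain rule, applied forwards and backwards, bounds both $\sum_j\kappa_j$ and $\sum_j\kappa'_j$ by $\log(1/\mathsf P(\mathcal E_i))$.

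Take a measurable $\phi$ with values in $[0,1]$. Let $(\mathcal K_j\phi)(U_{j-1})$ be the mean of $\chi_j\phi(U_j)$ when $\xi_j$ is drawn from $P'$. Since $\Lambda\ge\Lambda_M$, and $\chi_j=1$ under $\tilde{\mathsf P}$, (8) gives
$$\tilde{\mathsf E}(\mathcal K_j\phi)(U_{j-1})\ge\tilde{\mathsf E}[\Lambda_M(\xi_j)\phi(U_j)]-2\sqrt{2\kappa_j}-M\kappa_j .$$
Under $\tilde{\mathsf P}$, the value $R_k$ is constant, so $R_j=R_k-\sum_{l>j}f_l$ agrees with a $\mathscr G_j$-measurable variable. Under $\mathsf P$, given $\mathscr G_j$, the input $\xi_j$ is uniform on $\mathcal M_j$. Let $\bar\Lambda_j$ and $\bar\Lambda^{(2)}_j$ be the averages of $\Lambda_M$ and $\Lambda^2$ over $\mathcal M_j$. A second use of (8) gives
$$\tilde{\mathsf E}[\Lambda_M(\xi_j)\phi(U_j)]\ge\tilde{\mathsf E}\phi(U_j)-\tilde{\mathsf E}|1-\bar\Lambda_j|-2\sqrt{\kappa_j'\,\tilde{\mathsf E}\bar\Lambda_j^{(2)}}-M\kappa_j' .$$
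Thus
$$\tilde{\mathsf E}(\mathcal K_j\phi)(U_{j-1})\ge\tilde{\mathsf E}\phi(U_j)-\varepsilon_{ij}, \tag{9}$$
where $\varepsilon_{ij}$ is the sum of the five error terms and does not depend on $\phi$.

We have $\mathsf E|1-\bar\Lambda_j|\le j^{-1/2}+2/M$, $\mathsf E\bar\Lambda_j^{(2)}\le2$, and $\sum_i\mathsf P(\mathcal E_i)\log(1/\mathsf P(\mathcal E_i))\le B$. By Cauchy–Schwarz,
$$\sum_{i,j}\mathsf P(\mathcal E_i)\varepsilon_{ij}\le4\sqrt{2kB}+2MB+2\sqrt k+2k/M\le12\sqrt{kB}.$$
On $\mathcal E_i$, the conditional probability $\mathsf P_a(O_{a+d}\mid\xi_1,\dots,\xi_a)$ is at least $(\mathcal K_{a+1}\cdots\mathcal K_{a+d}1)(U_a)$. The first $a$ inputs have the same law under $\mathsf P$ and $\mathsf P_a$. Integrating under $\mathsf P$ and applying (9) $d$ times, we obtain
$$\mathsf P_a(O_{a+d})\ge\sum_i\mathsf P(\mathcal E_i)\Big(1-\sum_{j=a+1}^{a+d}\varepsilon_{ij}\Big).$$
Sum over $a$. Each $j$ occurs at most $d$ times. □

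### B. Proof of Lemma 4.2

To apply Lemma 6.1, we must round the final value of $S$ to one of polynomially many values. The statistic may be arbitrarily close to $0$ or $A$, so the mesh has to depend on the path. The hypothesis $n\ge Ch\log n$ lets us assume that $n$ is large.

Write $\ell_t=S_t-S_{t-1}$ and $\sigma_t=\sqrt m\|b_{t-1}\|_2$. Under $\mathsf P_\infty$, given $\mathscr F_{t-1}$,
$$\ell_t\overset d=\sigma_t\zeta g-\sigma_t^2\zeta^2/2,$$
where $g\sim N(0,1)$ and $m\zeta^2\sim\chi^2_m$ are independent. Uniformly in $m$, we have $\mathsf P(1/2\le\zeta\le2)\ge c$, and $\zeta|g|+\zeta^2$ has an exponential tail. Define the margin
$$v_t=\min\{S_t,\ A-S_t,\ 1/n\}.$$

*Step 1: Choosing an interval.* Call step $t$ *risky* if $\mathcal T>t-1$, $v_{t-1}<1/n$ and $\sigma_t>v_{t-1}$. There are three cases.

- If $v_{t-1}=S_{t-1}$, then $\zeta\ge1/2$ and $g\le-2$ end the cycle.
- If $v_{t-1}=A-S_{t-1}$ and $\sigma_t\le1$, then $1/2\le\zeta\le2$ and $g\ge3$ end the cycle.
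- If $v_{t-1}=A-S_{t-1}$ and $\sigma_t>1$, then $\zeta\ge1/2$ and $g\le-4$ give $S_t\le A-2$. By Ville's inequality, $S$ then stays below $A-1$ forever with probability at least $1-1/e$.

So each risky step is the last one at its boundary with conditional probability at least $c$. The expected number of risky steps after time $n$ is therefore at most $CG(n)$.

Fix an offset $o\in\{0,\dots,h-1\}$ and a large universal integer $J$, and let $k=\lfloor n/(2Jh)\rfloor$. Starting at $n+o$, lay out $J$ consecutive intervals of length $kh$ inside $(n,2n]$. Since $G(2n)\ge G(n)/4$, one of them, say $(n_0,n_1]$, has the following property. Given $\mathcal T>n_0$, it contains a risky step or the end of the cycle with probability at most $1/10$.

*Step 2: Controlling the margin.* Work under $\mathsf P_\infty(\cdot\mid\mathcal T>n_0)$. Let $\mathcal E$ be the event that $\mathcal T>n_1$, no step of the interval is risky, and
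$$S_{n_1}\le n,\qquad v_t\ge n^{-2}v_{t-1}\ \ (n_0<t\le n_1),\qquad v_{n_1}\le n^{C_1}v_t\ \ (n_0\le t\le n_1). \tag{10}$$
We claim that $\mathcal E$ has probability at least $1/2$ for a universal $C_1$.

The first condition in (10) fails with probability at most $e^{-n}/G(n_0)\le4n^2e^{-n}$.

For the second, let $v=v_{t-1}>0$. The event $0\le v_t<v/n^2$ puts $\ell_t$ in one of two intervals of length $v/n^2$, both at distance at least $v/2$ from zero. On these intervals every $N(-x^2/2,x^2)$ density is at most $1/v$. This is immediate for $x\ge v/2$, and for $x<v/2$ it follows because the distance to the mean is at least $v/4$. The total failure probability is at most $2/n$.

For the third, let $V_t=v_t\mathbf 1\{\mathcal T>t\}$ and $\pi_t=\mathsf P_\infty(\mathcal T=t\mid\mathscr F_{t-1})$. At a step that is not risky,
$$\mathsf E_\infty[V_t\mid\mathscr F_{t-1}]\le V_{t-1}(1+C/n+C\pi_t\log n). \tag{11}$$
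This is trivial if $\mathcal T\le t-1$ or $v_{t-1}=1/n$. Otherwise $\sigma_t\le v_{t-1}<1/n$. The margin is a concave $1$-Lipschitz function of $S_t$, so
$$\mathsf E_\infty[v_t\mid\mathscr F_{t-1}]\le v_{t-1}+\sigma_t^2/2,\qquad V_t\le v_t+|\ell_t|\mathbf 1\{\mathcal T=t\}.$$
By the exponential tail of $|\ell_t|/\sigma_t$, the last term has conditional mean at most $C\sigma_t(\pi_t\log n+1/n)$. This proves (11).

Divide $V_t$ by the product of the factors in (11), starting from $n_0$. Stop just before a risky step occurs or $\sum_{t>n_0}\pi_t$ exceeds $1$. Both events are predictable, so the result is a nonnegative supermartingale. Its denominators up to time $n_1$ lie in $[1,n^C]$. By Markov's inequality and a union bound, its final value is at most $n^2$ times each earlier value, except with probability $2/n$. Finally, $\sum_{n_0<t\le n_1}\pi_t$ has mean at most $1/10$, so it exceeds $1$ with probability at most $1/10$. Adding the failure probabilities proves the claim.

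*Step 3: Rounding.* Condition on $\mathscr F_{n_0}$, with $\mathcal T>n_0$. Let $\xi_1,\dots,\xi_k$ be the successive blocks of $h$ batches in $(n_0,n_1]$, and let $O_j=\{\mathcal T>n_0+jh\}$. Since $mh\|\beta\|_2^2\le1/4$, the likelihood ratio of a block satisfies
$$\mathsf E_\infty\Lambda^2=(1-2\|\beta\|_2^2)^{-mh/2}\le e^{1/2}<2 .$$
By symmetry, all estimators, flags and increments in block $j$ are functions of $(\mathcal M_{j-1},\xi_j)$.

Suppose first that $v_{n_0}=0$. On $\mathcal E$, every $\sigma_t$ in the interval then vanishes. Use the single event $\mathcal E$, with $R_j=0$, and check that $\sigma_t=r_t=0$ throughout block $j$.

Now suppose $v_{n_0}>0$. For $\delta>0$ define
$$S_t^\delta=S_{n_0}+\sum_{n_0<l\le t}\delta\lfloor\ell_l/\delta\rfloor,\qquad\text{so that}\quad 0\le S_t-S_t^\delta<n\delta .$$
Take $R_j=S^\delta_{n_0+jh}-S_{n_0}$, and check that $r_t=0$ and $0\le S_t^\delta\le A-n\delta$ throughout block $j$. For each fixed $\delta$ this is a register, and passing its first $j$ checks implies $O_j$.

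On $\mathcal E$, let $\delta$ be the largest integer power of $2$ not exceeding $v_{n_1}/n^{C_1+1}$. By (10), $v_t\ge n\delta$ throughout the interval, so all checks pass. Partition $\mathcal E$ according to the pair $(\delta,S_{n_1}^\delta)$.

By (10), $n^{-2n}\le v_{n_1}/v_{n_0}\le n^{C_1}$, so $\delta$ takes at most $Cn\log n$ values. Given $\delta$, there are two possibilities. Either $S_{n_1}$ is within $2n^{C_1+1}\delta$ of $0$ or $A$, or else $v_{n_1}=1/n$, in which case $0\le S_{n_1}\le n\le2n^{C_1+3}\delta$. Since $S^\delta_{n_1}$ lies on a fixed lattice of mesh $\delta$, the partition has at most $n^C$ parts.

*Step 4: Conclusion.* Apply Lemma 6.1 with $d=\lfloor c\sqrt{k/\log n}\rfloor\ge1$ for a small $c$, and average over $\mathscr F_{n_0}$:
$$\sum_{j=0}^{k-d}\mathsf P^\beta_{n_0+jh}\big(\mathcal T>n_0+(j+d)h\big)\ge G(n_0)\Big(\frac k4-Cd\sqrt{k\log n}\Big)\ge\frac{kG(n)}{32}.$$
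So the change points $a\equiv n+o\pmod h$ contribute at least $dhkG(n)/32$ to the sum in the lemma. Add the $h$ offsets, and use $kh\ge cn$ and $dh\ge c\sqrt{nh/\log n}$. □

### C. Proof of Theorem 4.3

*Proof of (3).* Write $D=D_\beta(T)$. The alarm cannot precede the end of the current cycle, so
$$D\,\mathsf P_\infty(T>\nu)\ge\sum_{a=0}^\nu u(\nu-a)\,\mathsf E_a^\beta(\mathcal T-a)^+ .$$
Multiply by $z^\nu$ with $z=1-1/n$, sum over $\nu$, use (6), and cancel $\sum_tz^tu(t)$. This gives
$$\sum_az^a\,\mathsf E_a^\beta(\mathcal T-a)^+\le D\sum_az^aG(a)\le D\{\mu(n)+nG(n)\}\le2D\mu(n).$$
Let $f(n)=w(n)\sqrt{n/\log n}$. Since $z^{2n}\ge1/16$, we get $f(n)\le CD/\sqrt h$ whenever Lemma 4.2 applies.

If $G(n)=0$, then $f(2n)=0$. Otherwise $f(2n)\le2\sqrt2f(n)G(2n)/G(n)$. If $G(2n)<G(n)/4$, this gives $f(2n)\le f(n)$. If not, it gives $f(2n)\le3f(n)$, and one of the following holds:

- Lemma 4.2 applies;
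- $n<Ch\log n$, so $f(n)\le C\sqrt h$;
- $G(n)<n^{-2}$, so $f(n)\le1$.

Starting from $f(2)\le2$, induction along powers of two yields $\sqrt\tau\le C(D+h)/\sqrt h$. Since $1/(16I)\le h\le1/(8I)$, this proves (3).

*Proof of (4).* We may assume that $s/I$ exceeds a large constant, since otherwise the bound is trivial for small $c$. Let $k=\lceil\log(s/I)\rceil$, and let $n\ge2$ be the largest power of two with $n\le s/(4k^3I)$.

We use a higher-moment version of the usual sparse-mixture calculation [14]. Take $s$ disjoint groups of $s$ coordinates. Draw $\beta$ by choosing one coordinate uniformly from each group, with an independent random sign and magnitude $\sqrt{2I/(ms)}$. Let $\bar\Lambda$ be the mixture likelihood ratio of the first $2n$ batches.

For independent draws $\beta_1,\dots,\beta_k$, put $\Gamma=\sum_{i\ne j}\beta_i\beta_j^\top$. Then $\|\Gamma\|_F\le2k^2I/m\le1/2$, because $I\le(s/I)^{-1/2}$. Gaussian integration and the inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ give
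$$\mathsf E_\infty\bar\Lambda^k=\mathsf E\det(\mathrm{Id}-\Gamma)^{-mn}\le e^{4nk^4I^2}\,\mathsf E\exp\Big(2mn\sum_{i<j}\langle\beta_i,\beta_j\rangle\Big).$$
The first factor is at most $e^k$, since $sI\le1$. For the second, integrate over $\beta_j$ given the earlier draws. Each group contributes
$$1+\frac1s\sum_l\{\cosh(4nIk_l/s)-1\},$$
where the integers $k_l$ satisfy $\sum_l|k_l|\le k$. Since $4nIk/s\le1$, this is at most $1+1/s$. Hence $\mathsf E_\infty\bar\Lambda^k\le e^{2k}$. When $s=1$, the same bound holds for a point mass at any $\beta$ with $I(\beta)=I$, because the second factor is then at most $e^{2nIk^2}\le e$.

By Hölder's inequality and $k\ge\log n$, every event $\mathcal E$ determined by the seeds and the first $2n$ batches satisfies
$$\mathsf P_0^\beta(\mathcal E)\le e^3\{\mathsf P_\infty(\mathcal E)+1/n\} \tag{12}$$
for some $\beta$ in the support of the prior.

If $\tau\log n>n$, then $n^{3/2}/\sqrt{\tau\log n}\le s/I$, and (4) is trivial. Otherwise, the definition of $\tau$ gives $\sum_{j\ge0}w(2^jn)\le C$. Since $\mu(2l)\le\mu(l)(1+w(l))$, it follows that $\mathsf E_\infty\mathcal T\le C\mu(n)$. By Wald's identity, a cycle ends in a false alarm with probability at most $C\mu(n)/\gamma$.

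Let $\mathcal E$ be the event that some cycle starting before time $n$ either lasts more than $n$ steps or ends in an alarm. By (7),
$$\mathsf P_\infty(\mathcal E)\le2w(n)+Cn/\gamma\le C\big(\sqrt{\tau\log n/n}+n/\gamma\big).$$
Outside $\mathcal E$, the procedure starts afresh after at least $n$ steps without an alarm. Therefore $\mathsf E_0^\beta T\ge n\{1/\mathsf P_0^\beta(\mathcal E)-1\}$. For the $\beta$ given by (12),
$$D_\beta(T)\ge c\min\Big\{\gamma,\frac{n^{3/2}}{\sqrt{\tau\log n}}\Big\}-n .$$
Substituting the value of $n$ proves (4). □

### D. Proof of Theorem 4.4

*Step 1: Drift.* Consider one cycle under $\mathsf P_a^\beta$, where $0\le a<q$, and let $a'=\max\{a,1\}$. Suppose (2) holds, and let $a'\le n=a+j\le q$. Each coordinate of $b_n$ lies between $0$ and the corresponding coordinate of $\beta$, and
$$\|b_n-(j/n)\beta\|_\infty\le3\lambda_n/(mn).$$
Put $\delta_n=\frac m2\langle b_n,\beta\rangle\ge0$ and $\Delta(d)=\sum_{n=a'}^{a+d-1}\delta_n$. Since $\|\beta\|_1\le\sqrt{2sI/m}$,
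$$\delta_n\ge I\,\frac{j-C\sqrt{nN}}n\qquad\text{for }n\ge N .$$
This has two consequences.

- For $j\ge d_0:=C(N+\sqrt{aN})$, we have $\delta_n\ge Ij/(2n)$. So $b_n\neq0$, and $\Delta(d)\ge cId^2/(a+d)$ for $d\ge2d_0$.
- For all $n$, we have $\delta_n\ge I(1-C\sqrt{(a+N)/n})$. So $\Delta(d)\ge I(d-C\sqrt{(a+N)d})$.

For a large universal $C_2$, set
$$d_1=\lceil C_2(N+\sqrt{aN})\rceil,\qquad d_2=\lceil A/I+C_2\sqrt{(a+N)H}\rceil .$$
Then, as long as the times involved do not exceed $q$,
$$\Delta(d_1)\ge48L,\qquad \Delta(d_2)\ge A+50I\sqrt{NH}\ge A+50\sqrt{L(A+L)} . \tag{13}$$
For $d_1$, use the first consequence. For $d_2$, use the second if $a\le H$ and the first if $a>H$.

*Step 2: Fluctuations.* Let $b$ lie coordinatewise between $0$ and $\beta$, so that $\|b\|_2^2\le\langle b,\beta\rangle\le1/4$. For $0<\theta\le1/4$ put $b'=\beta-(1+\theta)b/2$, which has norm at most $1/2$. For a post-change batch, Gaussian integration gives
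$$\begin{aligned}\mathsf E e^{-\theta\ell(b,Z)}&=\{(1+\theta\langle b,b'\rangle)^2-\theta^2\|b\|_2^2\|b'\|_2^2\}^{-m/2}\\&\le\{1+\theta(1-5\theta/4)\langle b,\beta\rangle\}^{-m/2}\le e^{-\theta(1-2\theta)m\langle b,\beta\rangle/2}.\end{aligned}$$
Hence
$$\exp\{-\theta(S_{a+d}-S_{a'})+\theta(1-2\theta)\Delta(d)\}, \tag{14}$$
stopped at the first failure of (2), is a supermartingale. Apply Ville's inequality with $\theta=1/4$ and with $\theta=\frac14\sqrt{L/(A+L)}$. Outside an exceptional event of probability at most $3q^{-6}$, (2) holds and, for both values of $\theta$,
$$S_{a+d}-S_{a'}\ge(1-2\theta)\Delta(d)-6L/\theta\qquad(a'\le a+d\le q).$$
By (13), a cycle still running at age $a$ then ends within $d_2$ more steps. After $d_1$ steps, it can end only by an alarm or at the cap.

Because $q\ge CH$, the cap is not reached when $a\le q/2$. When $a>q/2$, we have $d_2\le C\sqrt{aH}$. In both cases, outside the exceptional event,
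$$(\mathcal T-a)^+\le\frac AI\mathbf 1\{\text{alarm}\}+C\sqrt{(a+N)H}. \tag{15}$$

*Step 3: Cycles that start after the change.* Let $a=0$ and $N_0=L/(m\|\beta\|_\infty^2)\in[4,N]$. On (2), we have $b_n=0$ for $1\le n\le N_0$, and $b_n\ne0$ for $C_3N_0\le n\le q$, with $C_3$ universal.

With probability at least $c$, $\|X_1b_0\|_2\in[1/2,2]$ and $\|X_1\beta\|_2\le C$. Since $S_1$ is Gaussian given $X_1$, it follows that $\mathsf P^\beta_0(S_1\ge2)\ge c$. By (14) with $\theta=1/4$, the statistic then drops by more than $2$ before (2) fails with conditional probability at most $e^{-1/2}$. The deadline is independent of these events. So the probability $\alpha$ that the cycle ends in an alarm satisfies
$$\alpha\ge cF(C_3N_0)-3q^{-6}\ge cF(N_0).$$
Outside the exceptional event,
$$\mathcal T\le\min\{\lceil Q\rceil,N\}+d_1\mathbf 1\{Q>N_0/2\}+d_2\mathbf 1\{\text{alarm}\}.$$
Using $\mathsf EQ=3\tau$, $\mathcal T\le q$ and Wald's identity, we get
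$$\mathsf E_0^\beta T=\frac{\mathsf E_0^\beta\mathcal T}\alpha\le d_2+Cd_1+\frac{C\min\{\tau,N\}}{F(N)}\le\frac AI+C\Big(\sqrt{NH}+\frac{N^{3/2}}{\sqrt\tau}\Big). \tag{16}$$

*Step 4: The age of the window at the change.* Under $\mathsf P_\infty$, (2) forces $b_n=0$ for $1\le n\le q$. Also $S_1\in[0,A)$ with probability at least $c$. Thus $G(n)\le2F(n)$ and $\mu(n)\ge c\min\{n,\tau\}$ for $n<q$, which gives $w(n)\le C\sqrt{\tau/n}$.

Cycles last at most $q$ steps. By Lemma 4.1, (6) and $e^A\ge8q$,
$$\mathsf P_\infty(t<T\le t+q)\le2qe^{-A}\,\mathsf P_\infty(T>t-q)\le\tfrac14\mathsf P_\infty(T>t-q).$$
Induction, starting from negative $t$, gives $\mathsf P_\infty(T>t+q)\ge\frac12\mathsf P_\infty(T>t)$ for all $t$.

By (6), given $T>\nu$, the current cycle has age $a<q$ with probability $u(\nu-a)G(a)/\mathsf P_\infty(T>\nu)$. Consider the starting times that correspond to ages in $[n,2n)\cap[0,q)$, and apply (7) from the first start among them. The conditional probability of these ages is at most
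$$\frac{\mathsf P_\infty(T>\nu-q)}{\mathsf P_\infty(T>\nu)}\cdot\frac{2n}{\mu(n)}\,G(n)\le4w(n).$$
Summing over powers of two, the conditional mean of $\sqrt a$ is at most $C\sqrt\tau\log q$.

The delay equals $\mathcal T-a$, plus a fresh run of mean $\mathsf E_0^\beta T$ if the current cycle raises no alarm. So the term $A/I$ is charged only once, through either (15) or (16). Since $u(\nu-a)\le2\mathsf P_\infty(T>\nu)$, the exceptional events add at most $2q\cdot3q^{-6}\cdot q\le1$. This proves (5). □

**Proof of Corollary 4.5:** Since $D_{\beta^\circ}(T)\ge1$, (3) gives $\sqrt\tau\le CD_{\beta^\circ}(T)$. Substitute this into (4). For the converse, $A\le4L$ gives $H\le5N$. So the right side of (5) is at most $C(N^{3/2}/\sqrt\tau+L\sqrt{\tau N})$. Apply this to $\beta^\circ$, for which $N=8L$, and to $\mathcal B(s,I)$. □

### E. Proof of Theorem 4.6

Here constants may depend on $m,p,A,\beta$ and the tuning, but not on $n$, $n_0$ or $\nu$.

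For small $\kappa>0$ and large $n$, suppose the stacked window satisfies
$$\|X^\top y\|_\infty\le\kappa mn^{3/4},\qquad \max_{i,j}|(X^\top X)_{ij}|\le2mn. \tag{17}$$
We claim that $\|b_n\|_\infty\le n^{-3/4}$. As long as all entries of $\mathbf u,\mathbf v$ are at most $n^{-3/8}$ in absolute value,
$$\|\mathbf g\|_\infty\le\kappa n^{-1/4}+2pn^{-3/4}\le2\kappa n^{-1/4}.$$
The entries start below $n^{-1/2}$, and over all iterations they grow by a factor of at most $\exp(8\eta\kappa n^{-1/4}K_n)\le n^{1/8}$. The claim follows by induction.

Next, $b_1\ne0$ with positive probability, because $b_1$ tends to its almost surely nonzero initial value as $Z_1\to0$. Also $S_1=0$. So with positive probability, $S_2\in(0.4A,0.6A)$ and the first two batches are bounded by a constant. For any fixed $n_0$, with positive conditional probability, batches $3,\dots,n_0$ are so small that $S$ stays in $(0.3A,0.7A)$ and the entries of $X^\top X$ and $X^\top y$ change by less than $1$. Call the resulting event $\mathcal E$. Its probability is the same for all $\nu\ge n_0$.

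Condition on $\mathcal E$, and let $d=\lfloor\varepsilon\nu^{3/4}\rfloor$. The later increments of $X^\top X$ and $X^\top y$ are independent and have bounded variances. By the Hájek–Rényi inequality, the probability that some entry of their centered partial sums exceeds $\kappa n^{3/4}/3$ in absolute value at some $n>n_0$ is at most $C\sum_{n>n_0}n^{-3/2}$. Up to time $\nu+d$, the change adds at most $\varepsilon m\|\beta\|_\infty n^{3/4}$ to the mean of an entry of $X^\top y$. So, for large $n_0$ and small $\varepsilon$, (17) holds for all $n_0\le n\le\nu+d$ with probability at least $3/4$.

While (17) holds, the increments of $S$ have conditional variance at most $Cn^{-3/2}$. Their conditional means are at most $Cn^{-3/2}$ in absolute value before the change, and at most $Cn^{-3/4}$ after it. The total variance is thus at most $Cn_0^{-1/2}$, and the total drift is at most $C(n_0^{-1/2}+\varepsilon)$. Enlarge $n_0$ and reduce $\varepsilon$ if necessary. By Doob's inequality, $S$, stopped when (17) fails, moves by less than $A/5$ with probability at least $3/4$.

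Therefore $\mathsf P_\nu^\beta(\mathcal T>\nu+d)\ge\mathsf P_\infty(\mathcal E)/2$, and
$$\mathsf E_\nu^\beta[T_{\rm IR}-\nu\mid T_{\rm IR}>\nu]\ge\tfrac12\mathsf P_\infty(\mathcal E)\lfloor\varepsilon\nu^{3/4}\rfloor\qquad\text{for all }\nu\ge n_0 .\qquad\square$$
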